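# Static-to-contextual conversion from stochastic bandits: the exact worst-case rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider continuum bandits whose loss is $\gamma$-Hölder in a $p$-dimensional context and, for each context, belongs to a given class of functions of the action. Akhavan, Lounici, Pontil and Tsybakov convert an *adversarial* static regret bound for such a class into a contextual bound. Since the contextual loss is one fixed function, we ask what follows from a static bound that holds only for a *fixed* loss.

For oblivious contexts we determine the answer up to constant factors. Stochastic static regret $\sqrt T$ always yields contextual regret $T^{(p+\gamma)/(p+2\gamma)}$, as an adversarial bound would. No convexity or entropy condition is needed. For $1/2<\tau<1$, stochastic static regret $T^\tau$ yields
$$T^{1-\frac{2\gamma(1-\tau)}{p+2\gamma}}(\log T)^{-\frac{p(1-\tau)}{p+2\gamma}},$$
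which is polynomially worse than the adversarial conversion. A construction based on secret sharing shows that this rate is optimal, including the negative power of the logarithm. When both static bounds are given, the worst-case contextual regret is the smaller of the two converted rates.

## 1 Introduction

Let $\Theta\subset\mathbb R^d$ be a convex body. Let $\mathcal F'$ be a class of measurable functions $\Theta\to[-1,1]$ that attain their minima. In a static bandit problem with horizon $m$, the learner chooses $z_t\in\Theta$, observes $g_t(z_t)+\xi_t$, and has regret
$$\mathbf E\sum_{t=1}^m g_t(z_t)-\min_{z\in\Theta}\sum_{t=1}^m g_t(z).$$
The noise has *variance proxy* $\sigma^2$ if $\mathbf E e^{u\xi_t}\le e^{\sigma^2u^2/2}$ for all real $u$, conditionally on everything up to the choice of $z_t$. Unless stated otherwise, guarantees refer to all noises of proxy 1.

We say that $\mathcal F'$ has **adversarial regret** at most $S$ if, for each $m$, some procedure has regret at most $S(m)$ on all deterministic sequences $g_1,\dots,g_m\in\mathcal F'$. It has **stochastic regret** at most $R$ if the same holds, with $R(m)$, on constant sequences.

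**Contextual continuum bandits.** A measurable function $f:\Theta\times[0,1]^p\to[-1,1]$ is fixed and unknown. In round $t$:

- the learner sees a context $c_t\in[0,1]^p$;
- it chooses $z_t\in\Theta$ and observes $y_t=f(z_t,c_t)+\xi_t$.

Performance is measured by
$$R_T^{\rm cntx}=\mathbf E\sum_{t=1}^T\Big(f(z_t,c_t)-\min_{z\in\Theta}f(z,c_t)\Big).$$
Contexts are *oblivious* if they are drawn before the game, and *adaptive* if they may depend on the past.

**Assumption 1.** For all $z,c,c'$ we have $f(\cdot,c)\in\mathcal F'$ and $|f(z,c)-f(z,c')|\le L\|c-c'\|^\gamma$, where $L>0$ and $\gamma\in(0,1]$ are known.

The conversion theorem of Akhavan et al. (2024) bounds $R_T^{\rm cntx}$ through the adversarial regret of $\mathcal F'$. Yet no adversary selects the losses here, and many classes are far easier in the stochastic model. Can the adversarial hypothesis be replaced by the stochastic one, and at what price?

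To state the answer, call $R:[1,\infty)\to[1,\infty)$ a **rate** if $R(1)=1$, $R(x)/\sqrt x$ is non-decreasing, and $R(x)/x$ is non-increasing. For rates $R,S$, put $\lambda(x)=1+\log(R(x)^2/x)$ and define
$$\Psi_R(T)=T\,\frac{R(n_T)}{n_T},\quad\text{where}\quad \Big(\frac{n_T}{T}\Big)^{2\gamma/p}=\frac{\lambda(n_T)}{n_T},\tag{1}$$
$$\Phi_S(T)=T\,\frac{S(m_T)}{m_T},\quad\text{where}\quad \Big(\frac{m_T}{T}\Big)^{\gamma/p}=\frac{S(m_T)}{m_T}.\tag{2}$$
Rates are continuous. Also $\lambda(x)/x$ is non-increasing, because $\lambda\ge1$ and $\lambda(x')\le\lambda(x)+\log(x'/x)$ for $x'\ge x$. So both equations have unique solutions in $[1,T]$.

The quantity $\Phi_S$ is the rate given by the adversarial conversion. For large $T$, the two quantities have the following orders.

| Static rate | Adversarial input, $\Phi$ | Stochastic input, $\Psi$ |
|---|---|---|
| $\sqrt x$ | $T^{\frac{p+\gamma}{p+2\gamma}}$ | $T^{\frac{p+\gamma}{p+2\gamma}}$ |
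| $\min(x,A\sqrt x)$, $A\ge1$ | $A^{\frac{2\gamma}{p+2\gamma}}T^{\frac{p+\gamma}{p+2\gamma}}$ | $A(\log eA)^{-\frac{p}{2p+4\gamma}}T^{\frac{p+\gamma}{p+2\gamma}}$ |
| $x^\tau$, $\frac12<\tau<1$ | $T^{1-\frac{\gamma(1-\tau)}{p(1-\tau)+\gamma}}$ | $T^{1-\frac{\gamma(1-\tau)}{p/2+\gamma}}(\log T)^{-\frac{p(1-\tau)}{p+2\gamma}}$ |

For instance, with $p=\gamma=1$ and $\tau=2/3$, the rates are $T^{3/4}$ and $T^{7/9}(\log T)^{-1/9}$.

Our contributions are the following.

(i) Section 3 gives a meta-algorithm that turns any stochastic guarantee $R$ into contextual regret $O(\Psi_R)$. It uses only a bound on the expected regret of its input.

(ii) Section 4 applies it to a standard non-convex class. It gives the optimal contextual rate there, which the adversarial conversion provably cannot do.

(iii) Section 5 shows that $\min(\Psi_R,\Phi_S)$ is the exact worst-case order over classes with stochastic regret $O(R)$ and adversarial regret $O(S)$.

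Outside Section 4 and Appendix B, the signs $\lesssim$ and $\gtrsim$ hide constants depending only on $p,\gamma,L$. We do not optimize these constants.

## 2 Related work

Running a static algorithm in each cell of a partition of the contexts goes back to Hazan and Megiddo (2007). The meta-algorithms of Slivkins (2014) and Akhavan et al. (2024) are the closest to ours, and both take an adversarial input. Li et al. (2019) analyze a particular gradient method for strongly convex losses. Hanna et al. (2023) reduce linear bandits with i.i.d. contexts to static linear bandits. For non-stationary problems, Wei and Luo (2021) convert stochastic algorithms that are optimistic and already tolerate small drift.

General bounds for structured bandits combine an exploration coefficient with an estimation or covering complexity (Foster et al., 2021; Chen et al., 2024; Qin and Zhang, 2026). Our bound depends on the class only through $R$. Foster et al. (2022) relate adversarial regret to the convex hull of the class, which explains why the two static problems can differ.

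We borrow several ideas. Running a learner on incorrect feedback, paying with a small success probability, and testing the resulting candidates appears in Hanneke and Wang (2024). Actions whose values reveal the location of the optimum are a familiar device (Amin et al., 2011; Hanneke and Wang, 2024). We hide this information using the coset codes of Ozarow and Wyner (1984) and a reduction from noisy observations to erasures in the manner of Duc et al. (2014).

## 3 A conversion theorem for stochastic inputs

Within a small cell, the loss is within some $\varepsilon$ of a fixed $g\in\mathcal F'$. Suppose we add standard Gaussian noise to the observations. A run of length $n$ is then a change of measure away from a valid run on $g$, and the likelihood ratio has second moment at most $e^{n\varepsilon^2}$. Hence about one run in $e^{n\varepsilon^2}$ succeeds.

The target accuracy $R(n)/n$ may be much larger than $\varepsilon$, so one success can serve many neighbouring cells. Unsuccessful runs must be stopped before they become expensive.

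Fix integers $k\mid K$, a power of two $n$, and $a\ge1$. Divide $[0,1]^p$ into $K^p$ equal cubic *cells*, grouped into cubic *districts* of $J=k^p$ cells. Set
$$\varepsilon=L(\sqrt p/K)^\gamma,\qquad\bar\varepsilon=k^\gamma\varepsilon,\qquad m_s=2^s,\qquad w_s=12a\,n^{1/4}m_s^{-3/4}.$$

**Algorithm 1.** The input is a static procedure $\pi^m$ for each horizon $m=1,2,4,\dots,n$. Each district repeats the following *episode* on the rounds whose contexts it contains.

1. Set $U=1$ and let $\mu$ be any point mass on $\Theta$.
2. For each *stage* $s=0,\dots,\log_2n$:
   - Split the visits to each cell into consecutive *blocks* of $m_s$ visits.
   - In each block, follow a fresh copy of $\pi^{m_s}$. Feed it $y_t+\zeta_t$, where the $\zeta_t$ are independent $N(0,1)$ variables.
   - *Abort* the copy as soon as the running sum of $y_t-U$ in its block exceeds $m_sw_s$. Fill the rest of that block with independent draws from $\mu$.
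   - End the stage when $J$ blocks in the district are complete, and discard unfinished blocks.
   - Among complete blocks without an abort, if any, take the one with the smallest mean observation $\bar y$. If $\bar y+w_s<U$, set $U=\bar y+w_s$ and let $\mu$ be the empirical distribution of its actions.

**Theorem 1.** *Let Assumption 1 hold. Suppose that each $\pi^m$ has regret at most $a\sqrt m$ on every fixed $g\in\mathcal F'$ under noise of proxy 2, and that*
$$a^2\ge\log J,\qquad n\varepsilon^2\le\log(1+J/4).\tag{3}$$
*If the contexts are oblivious, or if they are adaptive and $k=1$, then Algorithm 1 satisfies*
$$R_T^{\rm cntx}\le(T+nK^p)\Big(\frac{4000\,a}{\sqrt n}+20\,\bar\varepsilon\Big).$$

**Corollary 2.** *Let $R$ be a rate and $B\ge1$. Suppose that $\mathcal F'$ has stochastic regret at most $BR$. Then some procedure achieves, for all $f$ satisfying Assumption 1 and all oblivious contexts,*
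$$R_T^{\rm cntx}\lesssim B\,\Psi_R(T).$$
*For adaptive contexts, some procedure achieves $R_T^{\rm cntx}\lesssim B\,\Psi_R(T)\,\lambda(n_T)^{p/(2p+4\gamma)}$.*

*Proof.* Repeating each query twice and averaging gives procedures with regret at most $2BR(m)$ under proxy 2.

Write $A=R(n_T)/\sqrt{n_T}$ and $\lambda=\lambda(n_T)=1+2\log A\le\min(A^2,2A)$. Then
$$\varepsilon_0:=\sqrt{\lambda/n_T}\le\Delta:=A/\sqrt{n_T}\le1.$$
By (1), $K_0:=\varepsilon_0^{-1/\gamma}$ satisfies $n_TK_0^p=T$. Choose
$$k=\lceil(\Delta/\varepsilon_0)^{1/\gamma}\rceil,\qquad K=k\lceil K_0/k\rceil\in[K_0,3K_0].$$
Thus $\varepsilon\lesssim\varepsilon_0$, $\bar\varepsilon\lesssim\Delta$ and $\log J\lesssim A^2$. Since $J\ge A/\sqrt\lambda\ge\sqrt{A/2}$, we also have $\log(1+J/4)\gtrsim\lambda$.

Let $a=CBA$, and let $n$ be the largest power of two not exceeding $n_T/C$, for a large constant $C$. If there is none, then $\Delta\gtrsim1$ and the claim is trivial. Otherwise (3) holds, and $2BR(m)\le a\sqrt m$ for $m\le n$. Theorem 1 gives regret $\lesssim BT\Delta$.

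For adaptive contexts, take $k=1$ and $K=\lceil T^{1/(p+2\gamma)}\rceil$. In the definitions of $A$ and $n$, replace $n_T$ by $n^\circ=T^{2\gamma/(p+2\gamma)}$. Then $\varepsilon^2\lesssim1/n^\circ$, and Theorem 1 gives regret
$$\lesssim BT\,R(n^\circ)/n^\circ\le B\Psi_R(T)\sqrt{n_T/n^\circ}.$$
Finally, $n_T/n^\circ=\lambda^{p/(p+2\gamma)}$. ∎

The additional factor for adaptive contexts equals 1 when $R(x)=\sqrt x$, and never exceeds $\sqrt{\log eT}$. We do not know whether it is necessary.

For comparison, we recall the argument of Akhavan et al. (2024) in our notation, with oblivious contexts. Suppose the adversarial regret is at most $BS$. Run the adversarial procedure in each cell and restart it every $n$ visits. Each of the at most $T/n+K^p$ runs costs at most $BS(n)+2n\varepsilon$. The choice $n=\lceil m_T\rceil$, $K=\lceil(T/m_T)^{1/p}\rceil$ gives
$$R_T^{\rm cntx}\lesssim B\,\Phi_S(T).\tag{4}$$

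## 4 Smooth functions with a secant inequality

Let $\Theta$ be the unit ball. Let $\mathcal S_{\alpha,\beta}$ consist of the functions $g:\Theta\to[-1,1]$ with $\beta$-Lipschitz gradient for which some $x^*$ with $\|x^*\|\le1/2$ satisfies
$$\langle\nabla g(x),x-x^*\rangle\ge\alpha\|x-x^*\|^2\quad\text{for all }x\in\Theta.$$
This restricted secant inequality is a common relaxation of strong convexity. Constants in this section may also depend on $d,\alpha,\beta$.

**Proposition 3.** *For $\mathcal F'=\mathcal S_{\alpha,\beta}$, contextual regret $O(T^{(p+\gamma)/(p+2\gamma)})$ is achievable with adaptive contexts. However, for $\alpha=1/4$ and $\beta$ sufficiently large, the adversarial regret of this class is $\Omega(m^{(d+2)/(d+4)})$.*

So the adversarial conversion cannot give an exponent below $1-2\gamma/(2p+(d+4)\gamma)$ for this class.

The exponent in Proposition 3 does not depend on $d$, and the order is optimal for these $\alpha,\beta$. Indeed, Akhavan et al. (2024, Section 5 and Appendix C) prove the lower bound $\Omega(T^{(p+\gamma)/(p+2\gamma)})$ using small perturbations of $\alpha\|x\|^2$. These functions are $\alpha$-strongly convex and $3\alpha$-smooth, with $\|x^*\|^2\le1/8$, so they belong to $\mathcal S_{\alpha,\beta}$.

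## 5 Lower bound

**Theorem 4.** *There is a constant $C=C(p,\gamma,L)$ with the following property. Let $\Theta$ be any convex body, and let $R,S$ be rates with $R(x)/x\to0$. Then there is a class $\mathcal F'$ of continuous functions on $\Theta$ such that:*

*(a) its stochastic regret is at most $CR$;*

*(b) its adversarial regret is at most $CS$;*

*(c) with i.i.d. uniform contexts and i.i.d. $N(0,1)$ noise, for every $T$ and every procedure, some $f$ satisfying Assumption 1 has*
$$R_T^{\rm cntx}\ge C^{-1}\min\{\Psi_R(T),\Phi_S(T)\}.$$

The class does not depend on $T$. Together with Corollary 2 and (4), the theorem identifies $\min(\Psi_R,\Phi_S)$ as the worst-case order. No way of combining the two static guarantees improves on using the better one.

For $S(x)=x$ there is no adversarial constraint and $\Phi_S(T)=T$, so $\Psi_R$ is optimal. In particular, among the exponents $\tau\in[1/2,1)$, the formula of Akhavan et al. remains valid for stochastic inputs exactly when $\tau=1/2$.

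In the construction, one of many actions is better than the rest by about $\delta$. Its index is written in the values of a few other actions, at a smaller amplitude $\varepsilon$. A static learner simply reads the index.

The Hölder condition forces the good action to persist over distances $\delta^{1/\gamma}$. However, it allows the index to be *encoded afresh* over distances $\varepsilon^{1/\gamma}$. We choose encodings whose partial readings reveal almost nothing, so that pooling nearby contexts does not help.

## Appendix A. Proof of Theorem 1

Continue the game after round $T$ with contexts cycling through the cell centres and Gaussian noise. Every episode begun by round $T$ then ends within a bounded time. Instantaneous regrets are non-negative, so it suffices to bound the regret of these complete episodes. In the oblivious case we condition on the contexts.

Fix an episode and condition on the history before it. Let $h$ be the loss at the centre of its district, and let $V=\min h$. Throughout the district, $|f(\cdot,c)-h|\le\bar\varepsilon$. Let $U_s$ be the value of $U$ after stage $s$, with $U_{-1}=1$, and put
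$$D_s=(U_s-V-2\bar\varepsilon)_+.$$
A round is *active* if its action is chosen by a copy of the input. For a block $b$, let $\Xi_b$ be the largest absolute partial sum of the noises $\xi_t$ over its active rounds. A stage contains at most $2J$ blocks, counting unfinished ones.

**Lemma 5.** *For every stage $s$, we have $\mathbf ED_{s-1}\le22w_s$.*

*Proof.* Let $\mathbf P$ be the law given the history before stage $s$, and write $m=m_s$. Number the complete blocks of the stage $b=1,\dots,J$. Let $I_{b,t}$ indicate that $t$ is an active round of block $b$.

This indicator is determined before $z_t$ is chosen. Indeed, the block schedule depends only on the contexts, so it is deterministic in the oblivious case. If $k=1$, the stage has a single block.

Let $g_b\in\mathcal F'$ be the loss at the centre of the cell of block $b$. Define
$$e_{b,t}=I_{b,t}\big(g_b(z_t)-f(z_t,c_t)\big),\qquad Z_b=\exp\sum_t\big(e_{b,t}\zeta_t-e_{b,t}^2/2\big),\qquad d\mathbf P_b=Z_b\,d\mathbf P.$$
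We have $\sum_te_{b,t}^2\le n\varepsilon^2$, and $e_{b,t}e_{b',t}=0$ for $b\ne b'$. Integrating successively over the $\zeta_t$ gives
$$\mathbf EZ_b=1,\qquad \mathbf EZ_b^2\le e^{n\varepsilon^2},\qquad \mathbf EZ_bZ_{b'}=1\quad(b\ne b').$$
By (3), the mixture $\bar{\mathbf P}=J^{-1}\sum_b\mathbf P_b$ therefore satisfies
$$\mathrm{TV}(\bar{\mathbf P},\mathbf P)\le\tfrac12\sqrt{\chi^2(\bar{\mathbf P},\mathbf P)}\le\tfrac12\sqrt{(e^{n\varepsilon^2}-1)/J}\le\tfrac14.\tag{5}$$

Under $\mathbf P_b$, the conditional law of $\zeta_t$ is $N(e_{b,t},1)$, and all other conditional laws are unchanged. The copy in block $b$ receives
$$y_t+\zeta_t=g_b(z_t)+\xi_t+(\zeta_t-e_{b,t}).$$
This is an observation of the fixed function $g_b$ with noise of proxy 2. By the tower property, this remains true conditionally on the copy's own history. An aborted copy can be continued virtually on $g_b$, which only increases its regret. Hence
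$$\mathbf E_b\sum_tI_{b,t}\big(g_b(z_t)-\min g_b\big)\le a\sqrt m.$$

Let $X_b\ge0$ be the largest partial sum of $y_t-V-2\bar\varepsilon$ over the active rounds of $b$, including the empty sum. In these rounds,
$$y_t-V-2\bar\varepsilon\le g_b(z_t)-\min g_b+\xi_t.$$
Doob's inequality gives $\mathbf E_b\Xi_b\le2\sqrt m$, so $\mathbf E_bX_b\le3a\sqrt m\le mw_s/4$. Thus the event $G=\{\min_bX_b\le mw_s\}$ has probability at least $3/4$ under every $\mathbf P_b$. By (5), $\mathbf P(G)\ge1/2$.

Always $D_s\le D_{s-1}$. If $D_{s-1}>0$, then $U_{s-1}>V+2\bar\varepsilon$. In that case a block with $X_b\le mw_s$ is not aborted, and it has $\bar y\le V+2\bar\varepsilon+w_s$. So $D_s\le2w_s$ on $G$, and
$$\mathbf ED_s\le2w_s+\tfrac12\mathbf ED_{s-1}.$$
The lemma follows by induction, since $D_{-1}\le2\le w_0$ and $13w_s=13\cdot2^{3/4}w_{s+1}\le22w_{s+1}$. ∎

**Lemma 6.** *Let $W$ be the maximum of $(\Xi_b/m_s-w_s)_+$ over all stages $s$ and all their blocks $b$. Then $\mathbf EW\le7/\sqrt n$.*

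*Proof.* Enumerate the blocks of a stage by starting time. The sub-Gaussian maximal inequality gives $\mathbf P(\Xi_b>u\sqrt{m_s})\le2e^{-u^2/2}$. For $u_s=w_s\sqrt{m_s}\ge12$ we have
$$u_s^2/2=72a^2\sqrt{n/m_s}\ge\log(Jn/m_s).$$
Integrating the tail gives
$$\mathbf E(\Xi_b/m_s-w_s)_+\le m_s^{-1/2}e^{-u_s^2/2}\le\sqrt{m_s}/(Jn).$$
Therefore $\mathbf EW\le(2/n)\sum_s\sqrt{m_s}\le7/\sqrt n$. ∎

*Proof of Theorem 1.* Initially and after each update, $\int h\,d\mu\le U+\bar\varepsilon+W$. A draw from $\mu$ in stage $s$ therefore has conditional mean regret at most $D_{s-1}+W+5\bar\varepsilon$.

Now consider the active rounds of a block $b$. The last one costs at most $2\le m_sw_s$. Over the others, the abort rule gives
$$\sum_t\big(f(z_t,c_t)-U_{s-1}\big)\le m_sw_s+\Xi_b\le m_s(2w_s+W).$$
Moreover, $U_{s-1}-\min f(\cdot,c_t)\le D_{s-1}+3\bar\varepsilon$.

Hence the expected regret of the episode is at most
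$$2J\sum_sm_s\big(3w_s+2\mathbf EW+\mathbf ED_{s-1}+5\bar\varepsilon\big)\le Jn\Big(\frac{4000a}{\sqrt n}+20\bar\varepsilon\Big).$$
Here we used Lemmas 5 and 6, together with $\sum_sm_s\le2n$ and $\sum_sm_sw_s\le76a\sqrt n$.

A complete episode takes at least $Jn$ rounds. So at most $T/(Jn)+K^p/J$ episodes begin by round $T$, and the theorem follows. ∎

## Appendix B. Proof of Proposition 3

We use the one-point gradient estimator of Flaxman et al. (2005). Let $x_1=0$, $h_t=t^{-1/4}/2$ and $z_t=x_t+h_tu_t$, with $u_t$ uniform on the unit sphere. Let $x_{t+1}$ be the projection of $x_t-dy_tu_t/(\alpha th_t)$ onto the ball of radius $1/2$.

The estimator $dy_tu_t/h_t$ has conditional bias at most $\beta h_t$ and second moment at most $2d^2/h_t^2$. By the secant inequality, $b_t=\mathbf E\|x_t-x^*\|^2$ satisfies
$$b_{t+1}\le\Big(1-\frac2t\Big)b_t+\frac{2\beta h_t\sqrt{b_t}}{\alpha t}+\frac{2d^2}{\alpha^2t^2h_t^2}\le\Big(1-\frac1t\Big)b_t+Ct^{-3/2}.$$
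Multiplying by $t$ and summing gives $b_{t+1}\le2C/\sqrt t$. Since $\nabla g(x^*)=0$, the stochastic regret is at most $\beta\sum_{t\le m}(b_t+h_t^2)=O(\sqrt m)$. Corollary 2 proves the first claim.

For the second claim, fix a smooth $\varphi:\mathbb R^d\to[0,1]$ equal to 1 for $\|x\|\le1/2$ and to 0 for $\|x\|\ge1$. Fix $v$ with $\|v\|=1/2$, and set
$$4g_\pm(x)=\|x\mp v\|^2-\|x\|^2\varphi(x/\rho)-h^2\varphi\big((x-x_0)/h\big).$$
The ball $B(x_0,h)$ is chosen uniformly among $N\asymp h^{-d}$ disjoint balls inside $B(0,\rho/2)$. The last two terms are supported in $B(0,\rho)$, with gradient $O(\rho)$ and Hessian $O(1)$. So $g_\pm\in\mathcal S_{1/4,\beta}$ for a small constant $\rho$ and large $\beta$.

Draw independent uniform signs in each round, and use Gaussian noise. Compared with $x_0$, a query outside $B(x_0,h)$ costs at least $h^2/4$ in expectation.

Consider also the model without the last term. Each query inside the ball contributes at most $h^4/32$ to the Kullback–Leibler divergence from that model, and other queries contribute nothing. By Pinsker's and Jensen's inequalities, the expected fraction of queries inside the ball is at most $1/N+\sqrt{mh^4/(64N)}$. This is at most $1/2$ for $h=cm^{-1/(d+4)}$ with $c$ small. The regret is then at least $mh^2/8$. ∎

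## Appendix C. Proof of Theorem 4

### C.1 The class

**Lemma 7.** *For every positive multiple $\ell$ of 60 there are non-empty sets $\mathcal C_1,\dots,\mathcal C_{2^{\ell/3}}\subset\{0,1\}^\ell$ such that:*

*(i) words from different sets differ in more than $\ell/20$ positions;*

*(ii) for a uniform word from any $\mathcal C_i$, any $\ell/20$ coordinates are independent fair bits.*

*Proof.* Choose uniformly nested subspaces $V_0\subset V_1\subset\mathbb F_2^\ell$ of dimensions $\ell/3$ and $2\ell/3$. Each of $V_1$ and $V_0^\perp$ contains a given non-zero vector with probability at most $2^{-\ell/3}$. At most $2^{0.29\ell}$ vectors have weight at most $\ell/20$.

Since $2\cdot2^{(0.29-1/3)\ell}<1$, for some choice neither space contains such a non-zero vector. Take the cosets of $V_0$ in $V_1$. The property of $V_1$ gives (i). The property of $V_0^\perp$ says that $V_0$ projects onto any $\ell/20$ coordinates, which gives (ii). ∎

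We use a large constant $C_1(p,\gamma)$ and a small constant $\kappa(p,L)\in(0,1)$. For $j\ge0$ define
$$\delta_j=4^{-j},\qquad\nu_j=\max\{x:R(x)/x\ge\delta_j\},\qquad\omega_j=\sup\{x:S(x)/x\ge\delta_j\}\in[1,\infty],$$
$$\lambda_j=1+\log(\nu_j\delta_j^2),\qquad\varepsilon_j=\sqrt{\lambda_j/\nu_j},$$
$$\ell_j=60\lceil C_1\lambda_j\rceil,\qquad N_j=\min\{2^{\ell_j/3},\lceil2^{p+3}\omega_j\delta_j^2\rceil\}.$$
The sequences $\nu_j\delta_j^2=R(\nu_j)^2/\nu_j$ and $\omega_j\delta_j^2$ are non-decreasing and at least 1. So $N_j$ is non-decreasing and at least $2^{p+3}$. Since $(1+\log y)/y$ decreases on $[1,\infty)$, we also have
$$\nu_{j+1}\ge16\nu_j,\qquad\varepsilon_{j+1}\le\varepsilon_j/4,\qquad\varepsilon_j\le\delta_j,\qquad1\le\lambda_j\le\nu_j.\tag{6}$$

Choose countably many disjoint balls in $\Theta$, called *sites*. For $u,u'\in\{0,1\}^p$ and integers $i,l\ge1$, there are:

- *target* sites $(u,i)$;
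- *code* sites $(u,u',l)$;
- *flag* sites $(u,u',0)$.

We specify a function by assigning values to finitely many sites. On each ball it is the cone with the assigned value at the centre and zero on the boundary. Elsewhere it is zero.

Let $\mathcal F'_j$ consist of the functions $g$ with the following properties. The sets $\mathcal C_i$ are those of Lemma 7 with $\ell=\ell_j$.

1. Target values lie in $[-\kappa\delta_j,0]$ and vanish for $i>N_j$. Code and flag values lie in $[0,\kappa\varepsilon_j]$ and vanish for $l>\ell_j$.
2. Some flag equals $\kappa\varepsilon_j$.
3. Whenever $g(u,u',0)>0$, there are $i\le N_j$ and $b\in\mathcal C_i$ such that $g(u,i)=-\kappa\delta_j$ and $g(u,u',l)=\kappa\varepsilon_jb_l$ for $1\le l\le\ell_j$.

Set $\mathcal F'=\bigcup_j\mathcal F'_j$.

### C.2 Static regret

*Proof of (a).* For $j=0,1,\dots$, as long as $\nu_j\le m$, query the centre of each flag and code site with $l\le\ell_j$ exactly $q_j=\lceil\sqrt{\nu_jm}/\lambda_j\rceil$ times.

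If some flag $(u,u',0)$ has empirical mean above $\kappa\varepsilon_j/2$, round the means of its code sites to bits. Find the nearest set $\mathcal C_i$ and play $(u,i)$ from then on. If no flag ever passes, play arbitrarily.

Suppose that $g\in\mathcal F'_r$, so every round costs at most $2\delta_r$. If $\nu_r>m$, the regret is at most $2m\delta_r\le2R(m)$.

Otherwise, consider a step $j\le r$. By Chebyshev's inequality, each empirical mean errs by at least $\kappa\varepsilon_j/4$ with probability at most $16\kappa^{-2}\sqrt{\nu_j/m}$. Apply a union bound to the flags and Markov's inequality to the number of inaccurate bits. By (6), outside an event of probability $\lesssim\sqrt{\nu_r/m}$:

- all flag estimates in steps $j\le r$ are accurate;
- each word has at most $\ell_r/40$ inaccurate estimates in step $r$.

In that case no flag passes at a step $j<r$, because $g\le\kappa\varepsilon_j/4$. At step $r$ some flag passes, and every passing flag is positive. Property 3 and Lemma 7(i) show that the procedure commits to a minimizer.

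Steps $0,\dots,r$ take $\lesssim\sum_{j\le r}\sqrt{\nu_jm}\lesssim\sqrt{\nu_rm}$ rounds. The regret is therefore
$$\lesssim\delta_r\sqrt{\nu_rm}=R(\nu_r)\sqrt{m/\nu_r}\le R(m).\qquad∎$$

*Proof of (b).* We first check that $N$ arms admit adversarial regret $O(\sqrt{mN})$ under our unbounded noise. We may assume $m\ge4N$.

Use the forecaster of Audibert and Bubeck (2009), in the form of follow-the-regularized-leader with regularizer $-(2/\eta)\sum_i\sqrt{q_i}$. Its stability term in one coordinate is at most $\eta q^{3/2}\hat g^2/(1+\eta\sqrt q\,\hat g)$. So its regret on loss vectors $\hat g_t$ is at most
$$2\sqrt N/\eta+2\eta\sum_{t,i}q_{t,i}^{3/2}\hat g_{t,i}^2,\qquad\text{provided }\eta\sqrt{q_{t,i}}\,|\hat g_{t,i}|\le1/2.$$

Take $\eta=1/(3\sqrt m)$ and mix $q_t$ with the uniform distribution at weight $\sqrt{N/m}$. Form $\hat g_t$ by importance weighting the observation clipped at $\pm(m/N)^{1/4}$. The proviso holds, and the clipping bias is $O(\sqrt{N/m})$ because third moments are bounded. The expected regret is thus $O(\sqrt{mN})$.

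If $S(m)=m$, claim (b) is trivial. Otherwise let $j$ be the largest index with $\delta_j>S(m)/m$. Then $\omega_j\le m$ and $\delta_j\le4S(m)/m$, so $N_j\lesssim S(m)^2/m$.

Run the above procedure on the $2^pN_j$ targets with $i\le N_j$. These targets have non-positive losses. Any sum of functions in $\mathcal F'$ is minimized at a target, and the omitted targets have losses at least $-\delta_{j+1}\ge-S(m)/m$. The regret is therefore $\lesssim\sqrt{mN_j}+S(m)\lesssim S(m)$. ∎

### C.3 Contextual regret

Fix $T$ and let $\Delta=\min(\Psi_R(T),\Phi_S(T))/T$. Choose $j$ with $\delta_j\le\Delta<4\delta_j$, and drop the index $j$.

We have $\nu\ge n_T$ and $\omega\ge m_T$. By (1) and (2),
$$\varepsilon^2=\lambda(\nu)/\nu\le(n_T/T)^{2\gamma/p},\qquad \delta\le(m_T/T)^{\gamma/p}.$$
Hence $T\varepsilon^{p/\gamma}\le\nu$ and $T\delta^{p/\gamma}\le\omega$. Since $(\delta/\varepsilon)^2\le\nu\delta^2\le e^\lambda$, for $C_1$ large we obtain
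$$T\varepsilon^{p/\gamma}\le\nu,\qquad T\delta^{2+p/\gamma}\le\min\big\{e^{(1+p/(2\gamma))\lambda},\ \omega\delta^2\big\}\le N.\tag{7}$$

For an integer $M\ge1$ and $v\in\{0,\dots,M\}^p$, put
$$\phi^M_v(c)=\min\{1,(2-2\|Mc-v\|_\infty)_+\},\qquad\bar v=v\bmod2.$$
At each $c$, some $\phi_v^M$ equals 1, and at most one of each parity $\bar v$ is positive. Set
$$H=\lceil\delta^{-1/\gamma}\rceil\le K=\lceil\varepsilon^{-1/\gamma}\rceil,\qquad\psi_w=\phi^H_w,\qquad\theta_{wv}=\min(\psi_w,\phi^K_v).$$

Draw independent uniform indices $i_w\in\{1,\dots,N\}$. Given these, draw independent uniform words $b^{wv}\in\mathcal C_{i_w}$. Define $f(\cdot,c)$ by the following site values:
$$\begin{aligned}
(u,i):&\quad-\kappa\delta\sum_{\bar w=u,\ i_w=i}\min\{1,2\psi_w(c)\},\\
(u,u',l),\ 1\le l\le\ell:&\quad\kappa\varepsilon\sum_{\bar w=u,\ \bar v=u'}b^{wv}_l\min\{1,2\theta_{wv}(c)\},\\
(u,u',0):&\quad\kappa\varepsilon\sum_{\bar w=u,\ \bar v=u'}(2\theta_{wv}(c)-1)_+.
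\end{aligned}$$

Each sum has at most one non-zero term. Some $\theta_{wv}(c)$ equals 1, which gives property 2. A positive flag means $\psi_w(c)\ge\theta_{wv}(c)>1/2$, which gives property 3. So $f(\cdot,c)\in\mathcal F'_j$.

Each sum is also the maximum of its terms. It therefore takes values in $[0,1]$ and is $4H$-Lipschitz for targets and $4K$-Lipschitz otherwise. The Hölder constant of $f$ is thus at most
$$\kappa\max\{\delta(4H)^\gamma,\varepsilon(4K)^\gamma\}\le8\kappa.$$
Assumption 1 holds if $\kappa\le L/8$.

**Lemma 8.** *Fix $w$. Any guess $\hat\imath$ computed from at most $T$ rounds of interaction and independent randomness satisfies $\mathbf P(\hat\imath=i_w)\le2^{-p-1}$.*

*Proof.* Put $\eta=2^{-p-3}$ and condition on the indices and words of all $w'\ne w$. Consider three laws of the interaction:

- $\mathbf P_i$ is the law given $i_w=i$;
- $\mathbf P'_i$ is obtained by making the words $b^{wv}$ independent and uniform on $\{0,1\}^\ell$;
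- $\mathbf P_0$ is obtained from $\mathbf P_i'$ by deleting the target term of $w$, and does not depend on $i$.

*Step 1: $\mathrm{TV}(\mathbf P_i,\mathbf P_i')\le\eta$.* Only those $v$ with $\theta_{wv}\not\equiv0$ matter. Their number is at most
$$(2K/H+3)^p\le10^p(\delta/\varepsilon)^{p/\gamma}\le10^pe^{p\lambda/(2\gamma)}.$$

Attach to each bit $b^{wv}_l$ a tape of independent $N(\kappa\varepsilon b^{wv}_l,1)$ variables. An observation involves at most one of these bits, and can involve $b^{wv}_l$ only if $\phi^K_v(c_t)>0$. Its mean is then $\rho\kappa\varepsilon b^{wv}_l$, where $\rho\in[0,1]$ is determined by $(z_t,c_t)$. We generate it as $\rho X+\sqrt{1-\rho^2}\,\xi'$, where $X$ is the next unread tape entry and $\xi'$ is a fresh standard Gaussian variable.

Let $s=\lfloor\varepsilon^{-2}\rfloor$. By Pinsker's inequality, the two possible laws of the first $s$ entries of a tape are within $\kappa$ in total variation. They can therefore be written as $(1-\kappa)Q+\kappa Q_b$, $b\in\{0,1\}$, with a common $Q$.

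Mark each tape independently with probability $\kappa$. Draw its first $s$ entries from $Q_b$ if it is marked, and from $Q$ otherwise. The simulation now needs to inspect a bit only if its tape is marked or is read more than $s$ times.

Let $E$ be the event that, for every relevant $v$:

- at most $C_1\nu$ contexts satisfy $\phi_v^K(c_t)>0$;
- at most $\ell/30$ tapes of $b^{wv}$ are marked.

The event $E$ depends only on the contexts and marks, so it is independent of the words. By (7), the first count is binomial with mean at most $T(2/K)^p\le2^p\nu$. For $C_1\ge2^{p+2}$, Chernoff's bound shows that it exceeds $C_1\nu$ with probability at most $e^{-C_1\nu/2}\le e^{-C_1\lambda/2}$. The second condition fails with probability at most $2^\ell\kappa^{\ell/30}\le e^{-\ell}$ for small $\kappa$. Hence, for $C_1$ large,
$$\mathbf P(E^c)\le10^pe^{p\lambda/(2\gamma)}\big(e^{-C_1\lambda/2}+e^{-\ell}\big)\le\eta.$$

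On $E$, at most $C_1\nu\varepsilon^2=C_1\lambda\le\ell/60$ tapes of each word are read more than $s$ times. So at most $\ell/60+\ell/30=\ell/20$ bits of each word are inspected.

By Lemma 7(ii) and the independence of the words given $i_w$, each newly inspected bit is fair given everything simulated so far. This holds under both $\mathbf P_i$ and $\mathbf P_i'$. The two laws therefore agree conditionally on $E$.

*Step 2: the target is not found directly.* The models $\mathbf P_0$ and $\mathbf P'_i$ differ only when $\psi_w(c_t)>0$ and $z_t$ lies in the site $(\bar w,i)$. There the means differ by at most $\kappa\delta$. Condition on the words and apply the chain rule. Since the sites are disjoint, (7) gives
$$\frac1N\sum_{i=1}^N\mathrm{KL}(\mathbf P_0,\mathbf P'_i)\le\frac{\kappa^2\delta^2\,T(2/H)^p}{2N}\le2^{p-1}\kappa^2.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbf P_0,\mathbf P_i')$ is at most $\eta$ for small $\kappa$.

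Combining the two steps,
$$\frac1N\sum_i\mathbf P_i(\hat\imath=i)\le\frac1N+2\eta\le3\eta\le2^{-p-1}.\qquad∎$$

*Proof of (c).* Fix a round $t$ and condition on $c_t$, which is independent of $f$ and of the past. The minimum of $f(\cdot,c_t)$ is $-\kappa\delta$. The loss $f(z_t,c_t)$ is non-negative unless $z_t$ lies in the site $(\bar w,i_w)$ for one of the at most $2^p$ indices $w$ with $\psi_w(c_t)>0$.

By Lemma 8, this happens with probability at most $1/2$. Averaged over $f$, the regret is therefore at least
$$\frac{\kappa\delta T}{2}\ge\frac\kappa8\min\{\Psi_R(T),\Phi_S(T)\},$$
and some realization of $f$ has at least this regret. ∎
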